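\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cS}{\mathcal S}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}
\allowdisplaybreaks

\title{\bf A sharp threshold for finite identification of dynamic panel
models with interactive effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bai and Mones (2025) show that the first-order dynamic panel with $r$ interactive effects and unrestricted time-varying error variances is globally identified from second moments, for almost all factor configurations, when $T\ge 2r+2$. We determine what can be guaranteed at all configurations. Over all factor matrices of rank $r$, the identified set of the autoregressive coefficient is always finite if and only if $T>5r/2+1$. In shorter panels it can contain any prescribed interval $(0,a]$, and for no $T$ is it always a single point. If the factors must be linearly independent in the first $r$ periods, as in the usual normalization, then $T\ge 2r+3$ gives finiteness. The threshold $5r/2+1$ still governs inference under that normalization. In Gaussian panels with $T\ge2r+2$, valid confidence sets can shrink uniformly over the globally identified parameter values, for every fixed bound on the coefficient and the variances, if and only if $T>5r/2+1$.
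\end{abstract}

\section{Introduction}

We work with the panel autoregression
\begin{equation}\label{eq:model}
y_{it}=\alpha y_{it-1}+\delta_t+\lambda_i'f_t+\varepsilon_{it},
\qquad i=1,\dots,N,\quad t=1,\dots,T.
\end{equation}
The $r$ factors in $f_t$, the loadings $\lambda_i$ and the time effects $\delta_t$ are unobserved. The errors are serially uncorrelated, and their variances $d_t$ may change freely over time. We hold $T$ fixed and let $N$ grow, and we ask what the first two moments of the outcomes reveal about $\alpha$.

\citet{bm2025} prove that these moments determine all the parameters when $T\ge 2r+2$, unless the factors fall in a Lebesgue-null set. Their theorem leaves open how serious the failure on that set can be. If only finitely many values of $\alpha$ fit the moments there, a large sample still confines $\alpha$ to a few short intervals. If a continuum fits, then large samples can be uninformative about $\alpha$ even at nearby points where the model is identified.

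We show that both situations occur, and we find the exact boundary between them. When the factor matrix may be any matrix of rank $r$, the identified set of $\alpha$ is finite at every parameter value if and only if
\begin{equation}\label{eq:threshold}
T>\tfrac52\,r+1.
\end{equation}
When \eqref{eq:threshold} fails, we construct a single covariance matrix that is generated by every $\alpha$ in a prescribed interval $(0,a]$. Stationary, unit-root and explosive dynamics are then observationally equivalent. For every $r\ge2$ this happens within the range $T\ge2r+2$. At the longest such $T$ the number of overidentifying restrictions grows like $9r^2/8$, and the factors in the example satisfy the row-deletion condition of \citet{ar1956}. Neither parameter counting nor the standard rank condition of factor analysis detects the problem. Finiteness also cannot be strengthened to uniqueness, since two equivalent values of $\alpha$ can occur for every $T$.

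\citet{bm2025} fix the rotation by setting the first $r$ rows of the factor matrix equal to the identity. This removes only a null set, but it matters for statements about all configurations. Our examples place the identity block at other dates, and we prove that with the block in the first $r$ periods the identified set is finite once $T\ge2r+3$. The normalization does not remove the statistical consequence of the examples. Suppose that it is imposed, that the data are Gaussian, and that all unidentified parameter values are discarded. For $T\ge 2r+2$, condition \eqref{eq:threshold} is then still necessary and sufficient for valid confidence sets to shrink uniformly under all fixed bounds on $\alpha$ and the variances.

Earlier identification results for unknown factors are mostly generic or local. \citet{bt1997} establish generic global identification of the static factor model below the Ledermann bound, and \citet{bai2024} studies local identification of \eqref{eq:model}. \citet{bm2026} extend generic global identification to ARMA$(1,q)$ panels. \citet{hy2026} allow for endogenous regressors and, when the factors are estimated, obtain local identification. The closest result that holds at every parameter value is for additive fixed effects, where \citet{bm2025} show that five periods identify $\alpha$.

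The distinction between finitely many solutions and a continuum is familiar from work on moment conditions; see \citet{ahs2012}, \citet{ghx2019} and \citet{sentana2024}. We know of no earlier result that locates this boundary for model \eqref{eq:model}.

Section \ref{sec:frame} sets up the problem. Section \ref{sec:main} proves the threshold \eqref{eq:threshold}. Section \ref{sec:norm} treats the normalized model and confidence sets, and Section \ref{sec:end} concludes. The Appendix proves the intermediate propositions.

\section{Framework}\label{sec:frame}

\subsection{The model in matrix form}

Following \citet{bm2025}, we treat the first observation in reduced form, $y_{i1}=\delta_1+\lambda_i'f_1+\varepsilon_{i1}$. Let $B$ be the $T\times T$ matrix with ones on the diagonal, $-\alpha$ on the first subdiagonal and zeros elsewhere. Its inverse $\Gamma$ is lower triangular, with $\Gamma_{st}=\alpha^{s-t}$ for $s\ge t$. Put $F=(f_1,\dots,f_T)'$ and $D=\diag(d_1,\dots,d_T)$, and let $\Psi$ be the covariance matrix of the loadings. The vector $y_i=(y_{i1},\dots,y_{iT})'$ has an unrestricted mean and covariance matrix
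\[
\Sigma(\theta)=\Gamma(G+D)\Gamma',\qquad G=F\Psi F',\qquad \theta=(\alpha,D,G).
\]
Using $G$ as the parameter removes the rotational indeterminacy of $(F,\Psi)$.

\subsection{The identified set}

We use three parameter spaces $\Theta_0\subset\Theta\subset\bar\Theta$. In each of them $\alpha\in\R$, the matrix $D$ is diagonal and positive definite (PD), and $G$ is positive semidefinite (PSD).
\begin{itemize}
\item In $\Theta$, the matrix $G$ has rank $r$.
\item In $\bar\Theta$, it has rank at most $r$.
\item In $\Theta_0$, it has rank $r$ and its leading $r\times r$ block is nonsingular. Equivalently, the factors can be rotated to the form $F=(I_r,F_2')'$.
\end{itemize}
For a PD matrix $\Sigma$, the identified set of the autoregressive coefficient is
\[
\cA(\Sigma)=\{\alpha:\ \Sigma(\alpha,D,G)=\Sigma\text{ for some }(\alpha,D,G)\in\Theta\}.
\]
The sets $\cA_0(\Sigma)$ and $\bar\cA(\Sigma)$ are defined in the same way from $\Theta_0$ and $\bar\Theta$. When loadings and errors are jointly Gaussian, all values in these sets are compatible with the same distribution of the data.

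\subsection{Assumptions, definitions, and preliminary facts}

\begin{assumption}
The number of factors satisfies $1\le r<T$. The errors are uncorrelated with the loadings and with each other, and their variances are restricted only by $d_t>0$.
\end{assumption}

This assumption is maintained throughout.

\begin{definition}
The matrix $F$ satisfies the row-deletion condition if, after any one row is removed, the remaining rows contain two disjoint nonsingular $r\times r$ submatrices.
\end{definition}

Under this condition $G+D$ determines $G$ and $D$ \citep[Theorem 5.1]{ar1956}.

We work with inverse covariance matrices, in which latent variables appear as a low-rank correction to a sparse matrix, as in \citet{cpw2012}. Put $w_t=1/d_t$ and $K=B'D^{-1}B$. The matrix $K$ is tridiagonal, with $K_{t-1,t}=-\alpha w_t$ and
\begin{equation}\label{eq:K}
v'Kv=w_1v_1^2+\sum_{t=2}^Tw_t(v_t-\alpha v_{t-1})^2 .
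\end{equation}

\begin{lemma}\label{lem:prec}
Let $\Sigma$ be PD and $P=\Sigma^{-1}$. Given $(\alpha,D)$, define $G$ by $\Sigma=\Gamma(G+D)\Gamma'$. Then $\range G=D\Gamma'\range(K-P)$, and $G$ is PSD if and only if $K-P$ is PSD.
\end{lemma}

\begin{proof}
We have $G=B(\Sigma-K^{-1})B'=D\Gamma'(K-P)\Sigma B'$, and inversion reverses the ordering of PD matrices.
\end{proof}

\begin{lemma}\label{lem:scale}
For $s\ne0$ and $S=\diag(s,s^2,\dots,s^T)$, we have
$S\Sigma(\alpha,D,G)S=\Sigma(s\alpha,SDS,SGS)$.
\end{lemma}

\begin{proof}
The matrix $S\Gamma S^{-1}$ is $\Gamma$ with $s\alpha$ in place of $\alpha$.
\end{proof}

This rescaling multiplies each row of $F$ by a nonzero number. It therefore preserves the three parameter spaces and the row-deletion condition.

\begin{lemma}\label{lem:arc}
If $\bar\cA(\Sigma)$ is infinite, there are an open interval $I\not\ni0$ and an analytic path $(\alpha,D(\alpha),G(\alpha))\in\bar\Theta$, $\alpha\in I$, along which the covariance matrix equals $\Sigma$. The same holds with $\cA_0$ and $\Theta_0$ in place of $\bar\cA$ and $\bar\Theta$.
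\end{lemma}

\begin{proof}
The parameter values that generate $\Sigma$ form a semialgebraic set. Every such set is a finite union of connected real-analytic submanifolds \citep[Proposition 2.9.10]{bcr1998}. On one of these $\alpha$ is not constant, so its differential is nonzero at some point. Near that point $\alpha$ can be taken as one of the local coordinates. Fix the other coordinates, and shrink the interval so that it avoids zero.
\end{proof}

\section{Finite identification}\label{sec:main}

\subsection{Main results and outline of the proof}

The first theorem is the lower bound on the number of periods.

\begin{theorem}\label{thm:lower}
Let $T\le 5r/2+1$ and $a>0$. There are a PD matrix $\Sigma$ and a continuous path $\theta(\alpha)=(\alpha,D(\alpha),G(\alpha))\in\Theta$ such that
\[
\Sigma(\theta(\alpha))=\Sigma\qquad\text{for all }\alpha\in(0,a].
\]
There are $r$ dates at which the factors are linearly independent along the whole path. If $T=\lfloor 5r/2\rfloor+1$, the path can be chosen so that the factors also satisfy the row-deletion condition throughout.
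\end{theorem}

The second theorem shows that no longer panel admits such an example.

\begin{theorem}\label{thm:upper}
If $T>5r/2+1$, then $\bar\cA(\Sigma)$, and hence $\cA(\Sigma)$, is finite for every PD matrix $\Sigma$.
\end{theorem}

\begin{remark}\label{rem:sign}
When $T\ge2r+2$, the sign of $\alpha$ is always identified. By Lemma \ref{lem:prec}, two equivalent parameter values satisfy $\rank(K-\tilde K)\le2r$. If $\alpha\ne\tilde\alpha$ and $\alpha\tilde\alpha\le0$, the tridiagonal matrix $K-\tilde K$ has no zero on its first off-diagonal, so its rank is at least $T-1>2r$. \citet{bm2025} use this rank argument for $\alpha=0$. Theorem \ref{thm:lower} and Lemma \ref{lem:scale} show that little else can be guaranteed when $2r+2\le T\le5r/2+1$: every bounded set of positive numbers, or of negative numbers, lies in some identified set.
\end{remark}

Both proofs build on the tridiagonal structure used in Remark \ref{rem:sign}. Along a path of equivalent parameters, the dates at which $\alpha/d_t$ stays constant cut the panel into blocks. Each block can contribute at most one unit to the difference $T-2r$. For Theorem \ref{thm:lower} we find a block of five periods that uses two factors, and we join copies of it. For Theorem \ref{thm:upper} we show that, apart from the two ends of the panel, no arrangement gains more than one unit per five periods. Blocks of three or four periods conflict with positive definiteness of $\Sigma$. Since the factors may link different blocks, we also need to bound what can be gained by combining many short blocks.

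\subsection{Intermediate results}\label{sec:inter}

The propositions of this subsection are proved in the Appendix. The first provides the five-period block.

\begin{proposition}\label{prop:seg}
Let $(c,\bar c,g)$ equal $(1,1,3)$ or $(4,0,4)$, and define the PD quadratic form
\[
\Pi(z)=(z_1+z_3)^2+(z_5+z_3)^2+3\Big(z_2-\frac{z_3}3\Big)^2+3\Big(z_4-\frac{z_3}3\Big)^2+\Big(g-\frac83\Big)z_3^2 .
\]
There are rational functions $\omega_0,\omega_2,\dots,\omega_5,m,\bar m,b,\bar b$ of $x$, all finite and positive on $(0,1/5]$, such that, with $\xi=z_1-bz_2-z_3/m$ and $\bar\xi=z_5-\bar bz_4-z_3/\bar m$,
\begin{align}
\frac cx z_1^2+\sum_{i=2}^5\omega_i(z_i-xz_{i-1})^2+\bar cxz_5^2&=\Pi(z)+m\xi^2+\bar m\bar\xi^2,\label{eq:full}\\
\omega_0z_3^2+\sum_{i=4}^5\omega_i(z_i-xz_{i-1})^2+\bar cxz_5^2&=\Pi(0,0,z_3,z_4,z_5)+\bar m\bar\xi^2.\label{eq:short}
\end{align}
As $x\downarrow0$, we have $b\sim3x^2/c$, $m\sim c/x$, $\bar b\to1$ and $\bar m\sim x$.
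\end{proposition}

The remaining propositions concern an arbitrary path as in Lemma \ref{lem:arc}. Fix such a path and put $P=\Sigma^{-1}$. By Lemma \ref{lem:prec}, $\rank(K(\alpha)-P)\le r$ for all $\alpha\in I$.

\begin{definition}
A date $t\ge2$ is a \emph{break} if $\alpha w_t(\alpha)$ is constant on $I$. The \emph{blocks} are the runs of consecutive dates obtained by starting a new run at date $1$ and at each break. The block that contains date $1$ is \emph{initial}, and the block that contains date $T$ is \emph{final}.
\end{definition}

Write $K(\alpha)=J(\alpha)+C$, where $J(\alpha)$ is block diagonal and the constant matrix $C$ holds the entries that join adjacent blocks. Equip $V=\R^T\times\R^T$ with the nondegenerate alternating form
\[
\langle(v,u),(\tilde v,\tilde u)\rangle=v'\tilde u-u'\tilde v ,
\]
and let $U^\perp$ denote the orthogonal space of a subspace $U$ under this form. Define
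\[
\Lambda(\alpha)=\{(v,J(\alpha)v):v\in\R^T\},\qquad L=\{(v,(P-C)v):v\in\R^T\}.
\]
These are graphs of symmetric matrices, so $\Lambda(\alpha)^\perp=\Lambda(\alpha)$ and $L^\perp=L$. For a block $\beta$, let $V_\beta$ consist of the pairs $(v,u)$ supported on $\beta$. Then $\Lambda(\alpha)$ is the direct sum of the spaces $\Lambda_\beta(\alpha)=\Lambda(\alpha)\cap V_\beta$.

\begin{definition}
The \emph{excess} of a subspace $U\subset V$ is
\[
\phi(U)=2\min_{\alpha\in I}\dim\big(U\cap\Lambda(\alpha)\big)-\dim U .
\]
A block $\beta$ is \emph{active} if some subspace of $V_\beta$ has positive excess. We write $n$ for the number of active blocks.
\end{definition}

The space $L\cap\Lambda(\alpha)$ is isomorphic to $\ker(K(\alpha)-P)$. Hence
\begin{equation}\label{eq:phiL}
\phi(L)\ge T-2r .
\end{equation}
The excess is a stability weight of the kind used for quiver representations by \citet{king1994}. Selecting a smallest maximizer, as we do below, is a standard device in that theory. We prove directly the properties that we need.

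\begin{proposition}\label{prop:phi}
The excess has the following properties.
\begin{enumerate}
\item For all subspaces, $\phi(U)+\phi(\tilde U)\le\phi(U\cap\tilde U)+\phi(U+\tilde U)$ and $\phi(U^\perp)=\phi(U)$.
\item We have $\phi(U)\le1$ if $U\subset V_\beta$, and $\phi(U)\le n$ for every $U\subset V$.
\item For an active block $\beta$, choose $W_\beta\subset V_\beta$ of least dimension with $\phi(W_\beta)=1$. Then $W_\beta\subset W_\beta^\perp$.
\item If all elements of $U$ vanish on the initial block, then $\phi(U)\le\frac13\dim U$.
\end{enumerate}
\end{proposition}

The next result says that when $L$ misses part of the spaces $W_\beta$, the excess that it loses is counted twice.

\begin{proposition}\label{prop:loss}
For any set $\cS$ of active blocks, put $W_\cS=\bigoplus_{\beta\in\cS}W_\beta$. Then
\[
T-2r\le n-2\big(|\cS|-\phi(L\cap W_\cS)\big).
\]
\end{proposition}

The last result is the source of the constant $5/2$.

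\begin{proposition}\label{prop:short}
Let $\beta$ be an active block that is not initial, and let $\ell$ be its length. Then $\ell\ge3$, and $\dim W_\beta=3$ if $\ell\le4$. Moreover:
\begin{enumerate}
\item If $\ell=3$, there is a nonzero $(v,u)\in W_\beta$ such that $v'u=0$ and $v$ vanishes at the first date of $\beta$.
\item If $\ell=4$ and $\beta$ is not final, there is a nonzero $(v,u)\in W_\beta$ such that $v'u\le0$.
\end{enumerate}
\end{proposition}

\subsection{Proof of Theorem \ref{thm:lower}}

\begin{proof}
By Lemma \ref{lem:scale}, it is enough to construct the path for all sufficiently small $\alpha>0$. Steps 1 and 2 treat $T=\lfloor5r/2\rfloor+1$.

\emph{Step 1: joining the segments.} Let $h=\lceil r/2\rceil$. We use $h$ consecutive segments of dates. Segment $j$ has constants $(c_j,\bar c_j,g_j)=(1,1,3)$ if $j<h$, and $(4,0,4)$ if $j=h$. Let $\Pi_j$ be the corresponding form in Proposition \ref{prop:seg}.

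If $r$ is even, date $1$ stands alone and is followed by $h$ segments of five dates. If $r$ is odd, the first segment consists of dates $1,2,3$, which we label as positions $3,4,5$, and the other segments have five dates. In both cases there are $\lfloor5r/2\rfloor+1$ dates in total.

For $v\in\R^T$, write $v^j_i$ for the coordinate at position $i$ of segment $j$. Fix $\epsilon\in(0,1)$ and put $k_j=\epsilon^{h-j}$. Starting from $\rho_1=1$, choose $\rho_j>0$ so that the numbers $\gamma_j=c_j\rho_j^2k_j$ satisfy $\gamma_j=\rho_{j-1}^2k_{j-1}^{11}$ for $j\ge2$. Set
\[
x_j=k_j\alpha,\qquad z^j_i=\rho_j(k_j)^iv^j_i ,
\]
with $z^1_1=z^1_2=0$ when $r$ is odd. Within a segment, $z^j_i-x_jz^j_{i-1}$ is a positive multiple of $v^j_i-\alpha v^j_{i-1}$. At the junction of segments $j-1$ and $j$,
\begin{equation}\label{eq:join}
x_{j-1}(z_5^{j-1})^2+\frac{c_j}{x_j}(z_1^j)^2-2\sqrt{c_j\epsilon}\,z_5^{j-1}z_1^j
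=\frac{\gamma_j}{\alpha}\big(v_1^j-\alpha v_5^{j-1}\big)^2 .
\end{equation}
Choose $\epsilon$ so small that the form
\[
\Pi^*=\sum_{j=1}^h\Pi_j(z^j)-2\sum_{j=2}^h\sqrt{c_j\epsilon}\,z_5^{j-1}z_1^j
\]
is PD in the segment variables. This is possible because each $\Pi_j$ is PD.

If $r$ is odd, define the symmetric matrix $P$ by $v'Pv=\Pi^*$. If $r$ is even, define it by $v'Pv=\kappa v_1^2-2\gamma_1v_1v_2+\Pi^*$, where $v_1$ and $v_2$ are the coordinates at dates $1$ and $2$, and $\kappa>\gamma_1$ is so large that $P$ is PD. In the even case we also have
\begin{equation}\label{eq:first}
\kappa v_1^2-2\gamma_1v_1v_2+\frac{c_1}{x_1}(z^1_1)^2
=(\kappa-\alpha\gamma_1)v_1^2+\frac{\gamma_1}{\alpha}(v_2-\alpha v_1)^2 .
\end{equation}
The matrix $P$ does not depend on $\alpha$.

Let $0<\alpha\le1/5$. Add the identities \eqref{eq:full} over the segments, using \eqref{eq:short} for the first segment when $r$ is odd. By \eqref{eq:join} and \eqref{eq:first}, the sum of $v'Pv$ and the $r$ squares $m\xi^2$, $\bar m\bar\xi^2$ has the form \eqref{eq:K}, with positive weights $w_t(\alpha)$ that are rational in $\alpha$.

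The $r$ linear forms $\xi,\bar\xi$ are independent, because each contains a variable $z^j_1$ or $z^j_5$ that appears in no other. Thus $K(\alpha)-P$ is PSD of rank $r$. Lemma \ref{lem:prec} gives a rational path in $\Theta$ with covariance matrix $\Sigma=P^{-1}$.

\emph{Step 2: the row-deletion condition.} Let the columns of the $T\times r$ matrix $Z$ hold the coefficients of the forms $\xi,\bar\xi$ in the variables $v$. By Lemma \ref{lem:prec} we may take $F=D\Gamma'Z$. Row $t$ of $F$ is then $d_t\sum_{s\ge t}\alpha^{s-t}Z_s$, where $Z_s$ is row $s$ of $Z$. The rows of a segment are therefore zero in the columns of all earlier segments, so $F$ is block triangular.

Consider the $5\times2$ diagonal block of a full segment, and write $x=x_j$ and $c=c_j$. Up to a positive multiple of each row, its rows are entrywise asymptotic, as $\alpha\downarrow0$, to
\[
(1,-x),\quad(-4x^2/c,-1),\quad(-x/c,-1/x),\quad(0,-1),\quad(0,1),
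\]
where the zeros are exact. For small $\alpha$, every pair of rows except the last two is linearly independent. Any four of the rows can thus be split into two nonsingular $2\times2$ matrices. For the three-date segment, the diagonal block is a single column with three nonzero entries.

Now delete any row of $F$, and select two disjoint nonsingular square submatrices from each diagonal block. The selected rows form two disjoint $r\times r$ submatrices of $F$. Both are block triangular and nonsingular.

\emph{Step 3: shorter panels and a common normalization.} For any $T$ with $r<T\le\lfloor5r/2\rfloor+1$, keep the first $T$ dates of the construction. Since $\Gamma$ is lower triangular, the truncated covariance matrix equals $\Gamma D(\alpha)\Gamma'+X(\alpha)$, where $X(\alpha)$ is PSD and rational in $\alpha$. For all small $\alpha>0$ the rank of $X(\alpha)$ is a constant $r_0\le r$.

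Add to the covariance matrix a fixed PSD matrix $X_0$ of rank $r-r_0$, chosen so that $X(\alpha)+X_0$ has rank $r$ at one such $\alpha$. Then $G(\alpha)=B(X(\alpha)+X_0)B'$ is PSD of rank at most $r$, and one of its principal $r\times r$ minors is a nonzero rational function of $\alpha$. This minor is nonzero for all small $\alpha>0$. Hence $G(\alpha)$ has rank $r$, and the factors are linearly independent at the dates that index the minor.
\end{proof}

\emph{The case of two factors and six periods.} Here there is one segment, and we may take $\kappa=30$. The construction gives the PD matrix
\[
\Sigma^{-1}=\begin{bmatrix}
30&-4&0&0&0&0\\ -4&1&0&1&0&0\\ 0&0&3&-1&0&0\\
0&1&-1&4&-1&1\\ 0&0&0&-1&3&0\\ 0&0&0&1&0&1
\end{bmatrix}.
\]
Every $\alpha\in(0,1/5]$ generates this $\Sigma$ with two factors and the variances
\begin{gather*}
d_1=\frac1{30-4\alpha},\qquad d_2=\frac\alpha4,\qquad d_3=\frac{1-\alpha^3}{3-\alpha},\\
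d_4=\frac{\alpha(4-\alpha-\alpha^3)}{4-\alpha-3\alpha^2},\qquad
d_5=\frac{1+\alpha^2}{3+\alpha},\qquad d_6=\frac{1-4\alpha-\alpha^3}{1-3\alpha}.
\end{gather*}
Indeed, $K-\Sigma^{-1}$ is the sum of two PSD matrices of rank one, supported on dates $\{2,3,4\}$ and $\{4,5,6\}$. Lemma \ref{lem:scale} with $s=10$ turns this into a covariance matrix whose identified set contains $(0,2]$.

\subsection{Proof of Theorem \ref{thm:upper}}

\begin{proof}
Suppose that $\bar\cA(\Sigma)$ is infinite, and take a path as in Lemma \ref{lem:arc}. Among the active blocks that are not initial, let $n_3$ count those of length three, let $n_4$ count those of length four that are not final, and let $n_5$ count the rest. By Proposition \ref{prop:short}, the blocks in the last group have length at least five, except possibly a final block of length four. The initial block has at least one date. Therefore
\begin{equation}\label{eq:count}
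n\le1+n_3+n_4+n_5,\qquad T\ge3n_3+4n_4+5n_5 .
\end{equation}

Let $\cS$ be the set of blocks counted by $n_3$ and $n_4$, so that $\dim W_\cS=3|\cS|$. For $\beta\in\cS$, let $\zeta_\beta\in W_\beta$ be the vector given by Proposition \ref{prop:short}. Consider the quadratic form
\[
\mathcal Q(v,u)=v'u+v'Cv
\]
on $V$. On $L$ it equals $v'Pv$, so it is PD there. The term $v'Cv$ is a combination of products of the last coordinate of one block and the first coordinate of the next.

It follows that $\mathcal Q\le0$ on the span of the $\zeta_\beta$ from the blocks of length three, since their first coordinates vanish. Likewise $\mathcal Q\le0$ on the span of the $\zeta_\beta$ from the first, third, fifth, \dots\ blocks of $\cS$, since no two of these blocks are adjacent. Both spans meet $L$ only at zero. Hence
\[
\dim(L\cap W_\cS)\le3|\cS|-\nu,\qquad \nu=\max\Big\{n_3,\ \frac{n_3+n_4}2\Big\}.
\]
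Part 4 of Proposition \ref{prop:phi} gives $\phi(L\cap W_\cS)\le|\cS|-\nu/3$, and Proposition \ref{prop:loss} then gives $T-2r\le n-2\nu/3$. Also,
\[
\tfrac23\nu=\tfrac4{15}\nu+\tfrac25\nu\ \ge\ \tfrac4{15}n_3+\tfrac15(n_3+n_4).
\]
Combining these inequalities with \eqref{eq:count}, we obtain
\[
T-2r\le1+\tfrac8{15}n_3+\tfrac45n_4+n_5\le1+\tfrac15T .
\]
Thus $4T\le10r+5$. The left side is even and the right side is odd, so $4T\le10r+4$. This is $T\le5r/2+1$.
\end{proof}

\section{The normalized model}\label{sec:norm}

We now turn to $\Theta_0$, the parameter space of \citet{bm2025}. Their Theorems 1 and 2 give the following statement. Let $T\ge2r+2$ and fix $(\alpha,D,\Psi)$. For Lebesgue-almost every $F_2$, the parameter value with $F=(I_r,F_2')'$ is the only point of $\Theta_0$ that generates its covariance matrix. We call a point with this property globally identified.

\subsection{Identified sets under the normalization}

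\begin{theorem}\label{thm:norm}
\begin{enumerate}
\item If $T\ge2r+3$, then $\cA_0(\Sigma)$ is finite for every PD matrix $\Sigma$.
\item For every $T>r$, any two distinct numbers with positive product belong to $\cA_0(\Sigma)$ for a common PD matrix $\Sigma$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Part 1.} Suppose that $\cA_0(\Sigma)$ is infinite, and take a path in $\Theta_0$ as in Lemma \ref{lem:arc}. Put $M=K(\alpha)-P$. By Lemma \ref{lem:prec}, $\range G=D\Gamma'\range M$, and hence $\ker G=D^{-1}B\ker M$. The normalization has two consequences. No nonzero vector in $\ker G$ is supported on $\{1,\dots,r\}$, and no nonzero vector in $\range G$ vanishes on $\{1,\dots,r\}$.

Let $\cS_1$ be the set of active blocks contained in $\{1,\dots,r-1\}$. Let $\cS_2$ be the set of active blocks that are contained in $\{r,\dots,T\}$ and are not initial. At most one active block lies in neither set, so $n\le|\cS_1|+|\cS_2|+1$. Put $U_j=L\cap W_{\cS_j}$.

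If $(v,u)\in U_1\cap\Lambda(\alpha)$, then $v\in\ker M$ and $D^{-1}Bv$ is supported on $\{1,\dots,r\}$. Hence $v=0$, and therefore $\phi(U_1)\le0$.

If $(v,u)\in U_2$, the vector $z=Mv=J(\alpha)v-u$ is supported on $\{r,\dots,T\}$. Thus $(\Gamma'z)_t=\alpha^{-t}\sum_s\alpha^sz_s$ for $t\le r$. The single linear condition $\sum_s\alpha^sz_s=0$ makes $D\Gamma'z\in\range G$ vanish on $\{1,\dots,r\}$. It therefore forces $z=0$, that is, $(v,u)\in\Lambda(\alpha)$. This shows that $\phi(U_2)\ge\dim U_2-2$. Since $\phi(U_2)\le\frac13\dim U_2$ by Proposition \ref{prop:phi}, we get $\dim U_2\le3$ and $\phi(U_2)\le1$.

Proposition \ref{prop:loss} now gives $T-2r\le n-2|\cS_1|$ and $T-2r\le n-2|\cS_2|+2$. Averaging the two bounds yields $T-2r\le2$.

\emph{Part 2.} We adapt the classical device of replacing an autoregressive root by its reciprocal. By Lemma \ref{lem:scale}, we may assume that the two numbers are $\alpha\in(0,1)$ and $\tilde\alpha=1/\alpha$. Take $D=\alpha I_T$ and $\tilde D=\tilde\alpha I_T$, and let $e_t$ be the $t$-th unit vector. Then $K-\tilde K=(\tilde\alpha-\alpha)e_Te_T'$. Hence $\tilde K^{-1}-K^{-1}=ff'$, where $f$ is a nonzero multiple of $K^{-1}e_T$. The first entry of $K^{-1}e_T$ is $\alpha^T\neq0$. Now set
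\[
\Sigma=K^{-1}+\Big(2ff'+\sum_{t=2}^re_te_t'\Big)=\tilde K^{-1}+\Big(ff'+\sum_{t=2}^re_te_t'\Big).
\]
Both matrices in parentheses are PSD of rank $r$, with nonsingular leading $r\times r$ blocks. Congruence by a unit lower-triangular matrix preserves these properties, so both decompositions come from points of $\Theta_0$.
\end{proof}

By part 1, a continuum with $T\ge2r+3$ requires the factors to be linearly dependent in the first $r$ periods. The six-period example also lies outside $\Theta_0$, because there $e_1\in\ker(K-P)$.

\subsection{Confidence sets under the normalization}

The examples of Theorem \ref{thm:lower} are limits of globally identified points of $\Theta_0$, so they still constrain inference in the normalized model. For $R>1$, let $\Theta_0^R$ be the set of globally identified points of $\Theta_0$ that satisfy
\begin{equation}\label{eq:bounds}
|\alpha|\le R,\qquad 1/R\le d_t\le R\ \text{ for all }t,\qquad\|G\|\le R .
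\end{equation}
Let $y_1,\dots,y_N$ be i.i.d.\ Gaussian with covariance matrix $\Sigma(\theta)$. We take the mean to be zero, although the confidence set constructed below does not use this information. Fix $\eta\in(0,1)$, write $|\cdot|$ for Lebesgue measure, and define
\[
\mathcal L_N(R)=\inf_{\mathcal C}\ \sup_{\theta\in\Theta_0^R}\E_\theta|\mathcal C| .
\]
The infimum is over all measurable confidence sets $\mathcal C\subset\R$ such that $\Pr_\theta(\alpha\in\mathcal C)\ge1-\eta$ for every $\theta\in\Theta_0^R$.

\begin{theorem}\label{thm:conf}
Let $T\ge2r+2$.
\begin{enumerate}
\item If $T\le5r/2+1$, there is an $R$ such that $\mathcal L_N(R)\ge1-\eta$ for every $N$.
\item If $T>5r/2+1$, then $\mathcal L_N(R)\to0$ as $N\to\infty$, for every $R$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Part 1.} The argument is of the type used by \citet{gh1987} and \citet{dufour1997}. Take $\Sigma$ and $\theta(\alpha)$ from Theorem \ref{thm:lower} with $a=3/2$. Choose $R$ so that \eqref{eq:bounds} holds strictly for $\alpha\in[1/2,3/2]$.

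Each such $\theta(\alpha)$ is a limit of points of $\Theta_0^R$ with the same $\alpha$. To see this, perturb $F$ so that its leading block is nonsingular, rotate it to the form $(I_r,F_2')'$, and then perturb $F_2$ so that the theorem of Bai and Mones applies.

For fixed $N$, the law of the sample is continuous in total variation as a function of the covariance matrix. Hence every valid $\mathcal C$ satisfies $\Pr_\Sigma(\alpha\in\mathcal C)\ge1-\eta$ for all $\alpha\in[1/2,3/2]$. Integrating over $\alpha$ gives $\E_\Sigma|\mathcal C\cap[1/2,3/2]|\ge1-\eta$. This random variable is bounded, so by the same continuity the supremum of its expectation over $\Theta_0^R$ is at least $1-\eta$.

\emph{Part 2.} Let $\bar\Theta^R$ be the compact set of points of $\bar\Theta$ that satisfy \eqref{eq:bounds}. For a symmetric matrix $S$, let $\mathcal C_N(S)$ consist of the coefficients $\alpha$ of those $\theta\in\bar\Theta^R$ with $\|\Sigma(\theta)-S\|\le N^{-1/4}$. Evaluate this set at the sample covariance matrix. By Chebyshev's inequality, its coverage tends to one uniformly over $\bar\Theta^R$.

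It remains to show that $\sup_S|\mathcal C_N(S)|\to0$. Otherwise there are matrices $S_N$ such that $|\mathcal C_N(S_N)|$ is bounded away from zero along a subsequence. These sets are nonempty, so along a further subsequence $S_N$ converges to a PD matrix $\Sigma\in\Sigma(\bar\Theta^R)$. By compactness, $\mathcal C_N(S_N)$ is then eventually contained in any given neighborhood of $\bar\cA(\Sigma)$. This set is finite by Theorem \ref{thm:upper}, which is a contradiction.
\end{proof}

\section{Concluding remarks}\label{sec:end}

No number of periods allows the qualifier ``almost all'' to be dropped from the theorem of \citet{bm2025}. What can hold at every factor matrix of rank $r$ is finiteness of the identified set of $\alpha$, and this takes exactly $\lfloor5r/2\rfloor+2$ periods. That exceeds $2r+2$ by $\lfloor r/2\rfloor$. Among Gaussian panels with $T\ge 2r+2$, the same number of periods is needed for uniformly shrinking confidence sets, even if attention is confined to normalized and globally identified parameter values.

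Two questions remain open. First, for $r\ge2$ we do not know whether $\cA_0(\Sigma)$ is always finite at $T=2r+2$, the one length covered by Bai and Mones that part 1 of Theorem \ref{thm:norm} leaves out. Second, our continuum examples rely on error variances that move substantially over time. Restrictions on the variance path may lower the threshold, although the proof of part 2 of Theorem \ref{thm:norm} shows that even constant variances leave room for two equivalent coefficients.

\begin{thebibliography}{99}

\bibitem[Anderson and Rubin(1956)]{ar1956}
Anderson, T. W. and Rubin, H. (1956). Statistical inference in factor analysis. \emph{Proceedings of the Third Berkeley Symposium on Mathematical Statistics and Probability}, 5, 111--150.

\bibitem[Arellano et~al.(2012)]{ahs2012}
Arellano, M., Hansen, L. P. and Sentana, E. (2012). Underidentification? \emph{Journal of Econometrics}, 170(2), 256--280.

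\bibitem[Bai(2024)]{bai2024}
Bai, J. (2024). Likelihood approach to dynamic panel models with interactive effects. \emph{Journal of Econometrics}, 240(1), 105636.

\bibitem[Bai and Mones(2025)]{bm2025}
Bai, J. and Mones, P. (2025). Global identification of dynamic panel models with interactive effects. arXiv:2504.14354, version of July 2026.

\bibitem[Bai and Mones(2026)]{bm2026}
Bai, J. and Mones, P. (2026). Likelihood and order selection for ARMA dynamics in panel models with interactive effects. arXiv:2612.32262.

\bibitem[Bekker and ten Berge(1997)]{bt1997}
Bekker, P. A. and ten Berge, J. M. F. (1997). Generic global identification in factor analysis. \emph{Linear Algebra and its Applications}, 264, 255--263.

\bibitem[Bochnak et~al.(1998)]{bcr1998}
Bochnak, J., Coste, M. and Roy, M.-F. (1998). \emph{Real Algebraic Geometry}. Springer.

\bibitem[Chandrasekaran et~al.(2012)]{cpw2012}
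Chandrasekaran, V., Parrilo, P. A. and Willsky, A. S. (2012). Latent variable graphical model selection via convex optimization. \emph{Annals of Statistics}, 40(4), 1935--1967.

\bibitem[Dufour(1997)]{dufour1997}
Dufour, J.-M. (1997). Some impossibility theorems in econometrics with applications to structural and dynamic models. \emph{Econometrica}, 65(6), 1365--1387.

\bibitem[Gleser and Hwang(1987)]{gh1987}
Gleser, L. J. and Hwang, J. T. (1987). The nonexistence of $100(1-\alpha)\%$ confidence sets of finite expected diameter in errors-in-variables and related models. \emph{Annals of Statistics}, 15(4), 1351--1362.

\bibitem[G{\o}rgens et~al.(2019)]{ghx2019}
G{\o}rgens, T., Han, C. and Xue, S. (2019). Moment restrictions and identification in linear dynamic panel data models. \emph{Annals of Economics and Statistics}, 134, 149--176.

\bibitem[Hayakawa and Yamagata(2026)]{hy2026}
Hayakawa, K. and Yamagata, T. (2026). A covariance structure approach to identification and estimation in short linear panel regressions with dynamics, endogeneity, and interactive fixed effects. arXiv:2612.21272.

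\bibitem[King(1994)]{king1994}
King, A. D. (1994). Moduli of representations of finite dimensional algebras. \emph{Quarterly Journal of Mathematics}, 45(4), 515--530.

\bibitem[Sentana(2024)]{sentana2024}
Sentana, E. (2024). Finite underidentification. \emph{Journal of Econometrics}, 240(1), 105692.

\end{thebibliography}

\appendix
\section{Proofs of the intermediate results}

\subsection*{Proof of Proposition \ref{prop:seg}}

For a constant $c$, put $\chi=c-x-x^3$ and $\psi=\chi-x^3(3-x)$, and define
\begin{gather*}
p_c=\frac{(3-x)(c-x)}{\psi},\qquad q_c=\frac{c-x-3x^2}{x\chi},\qquad s_c=\frac{x(4-x)}{c-x}-\frac1x,\\
m_c=\frac{(c-x)\chi}{x\psi},\qquad b_c=\frac{x^2(3-x)}{\chi}.
\end{gather*}
Let $H(z_1,z_2,z_3)=z_1^2+2z_1z_3+3z_2^2-2z_2z_3$. We claim that
\begin{multline}\label{eq:half}
\frac cxz_1^2+p_c(z_2-xz_1)^2+q_c(z_3-xz_2)^2+s_cz_3^2\\
=H(z_1,z_2,z_3)+m_c\Big(z_1-b_cz_2-\frac{z_3}{m_c}\Big)^2 .
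\end{multline}
The coefficient of $z_1z_3$ is zero on both sides. The coefficients of $z_1z_2$ and $z_2z_3$ agree because $xp_c=m_cb_c$ and $1-xq_c=b_c$. The coefficients of the three squares agree because
\begin{align*}
\frac cx-1+x^2p_c&=(c-x)\,\frac{\psi+x^3(3-x)}{x\psi}=m_c,\\
p_c+x^2q_c-3&=(3-x)(c-x)\Big(\frac1\psi-\frac1\chi\Big)=m_cb_c^2,\\
q_c+s_c&=\frac{x(4-x)}{c-x}-\frac{x(3-x)}{\chi}=\frac1{m_c}.
\end{align*}
This proves \eqref{eq:half}.

Direct substitution gives $s_1(x)+s_1(1/x)=-3$ and $s_4(x)+s_0(1/x)=-4$. For both triples of constants, therefore,
\[
s_c(x)+s_{\bar c}(1/x)=-g,\qquad \Pi(z)=H(z_1,z_2,z_3)+H(z_5,z_4,z_3)+gz_3^2 .
\]
Apply \eqref{eq:half} with $(\bar c,1/x,z_5,z_4,z_3)$ in place of $(c,x,z_1,z_2,z_3)$, and add $gz_3^2$ to both sides. The result is \eqref{eq:short}, with
\[
\omega_0=-s_c(x),\quad\omega_4=\frac{q_{\bar c}(1/x)}{x^2},\quad\omega_5=\frac{p_{\bar c}(1/x)}{x^2},\quad
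\bar m=m_{\bar c}(1/x),\quad\bar b=b_{\bar c}(1/x).
\]
Adding \eqref{eq:half} itself gives \eqref{eq:full}, with $\omega_2=p_c(x)$, $\omega_3=q_c(x)$, $m=m_c(x)$ and $b=b_c(x)$.

For the signs, consider the five quantities $3-x$, $c-x$, $c-x-3x^2$, $\chi$ and $\psi$. If $c\in\{1,4\}$ and $0<x\le1/5$, all five are positive, and $-s_c(x)\ge4$. If $c\in\{0,1\}$ and $x\ge5$, the first four are negative and $\psi=c-x+x^3(x-4)$ is positive. In both cases $p_c$, $q_c$, $m_c$ and $b_c$ are positive. The limits as $x\downarrow0$ follow from the formulas. \qed

\subsection*{Notation for a block that is not initial}

Number the dates of the block $1,\dots,\ell$. Its first date is a break, so $c=\alpha w_1$ is a nonzero constant. If the block is not final, then $\bar c=\alpha w_{\ell+1}$ is also constant, and $c\bar c>0$. If it is final, put $\bar c=0$. For $(v,u)\in V_\beta$, define two further coordinates
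\[
u_0=-cv_1,\qquad u_{\ell+1}=-\bar cv_\ell .
\]
Suppose that $(v,u)\in\Lambda_\beta(\alpha)$. Put $h_0=h_{\ell+2}=0$, $h_1=w_1v_1$, $h_{\ell+1}=-\bar cv_\ell$, and $h_t=w_t(v_t-\alpha v_{t-1})$ for $2\le t\le\ell$. By \eqref{eq:K}, we have $u_t=h_t-\alpha h_{t+1}$ for $0\le t\le\ell+1$. Telescoping gives
\begin{equation}\label{eq:tele}
\sum_{s=0}^{\ell+1}\alpha^su_s=0,\qquad
\sum_{s=t}^{\ell+1}\alpha^{s-t}u_s=w_t(v_t-\alpha v_{t-1})\quad(2\le t\le\ell).
\end{equation}

\subsection*{Proof of Proposition \ref{prop:phi}}

The space $U\cap\Lambda(\alpha)$ is the kernel of the map $(v,u)\mapsto u-J(\alpha)v$ on $U$. This map is analytic in $\alpha$, so the minimum in the definition of $\phi(U)$ is attained at all but countably many $\alpha$. We may thus compute the excess of finitely many subspaces at a common $\alpha$. Write $\Lambda=\Lambda(\alpha)$ for such a value.

\emph{Part 1.} The spaces $U\cap\Lambda$ and $\tilde U\cap\Lambda$ intersect in $U\cap\tilde U\cap\Lambda$, and their sum lies in $(U+\tilde U)\cap\Lambda$. This gives the inequality. Next, $U^\perp\cap\Lambda=(U+\Lambda)^\perp$ has dimension $T-\dim U+\dim(U\cap\Lambda)$, while $\dim U^\perp=2T-\dim U$. Hence $\phi(U^\perp)=\phi(U)$. The same calculation inside $V_\beta$ gives $\phi(U^\perp\cap V_\beta)=\phi(U)$ for $U\subset V_\beta$.

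\emph{Part 2.} By analyticity, we can choose $\alpha_1,\alpha_2\in I$ such that $\alpha_1w_t(\alpha_1)\ne\alpha_2w_t(\alpha_2)$ at every date $t\ge2$ that is not a break. Each diagonal block of $J(\alpha_1)-J(\alpha_2)$ is then tridiagonal, with no zero on its first off-diagonal. A vector in its kernel is determined by its first coordinate, and also by its last. Therefore
\[
N_\beta=\Lambda_\beta(\alpha_1)\cap\Lambda_\beta(\alpha_2)
\]
has dimension at most one, and for a nonzero $(v,u)\in N_\beta$ the vector $v$ is nonzero at both ends of the block. For $U\subset V_\beta$, counting dimensions inside $U$ gives
\begin{equation}\label{eq:pair}
\phi(U)\le\dim(U\cap N_\beta)\le1 .
\end{equation}

For a general $U$, let $\pi$ be the projection that sets the coordinates of a block $\beta$ to zero. It maps $U\cap\Lambda$ into $\pi(U)\cap\Lambda$, with kernel $U\cap V_\beta\cap\Lambda$. Hence $\phi(U)\le\phi(U\cap V_\beta)+\phi(\pi(U))$. Removing the blocks one at a time gives $\phi(U)\le n$.

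\emph{Part 3.} Both $W_\beta$ and $W_\beta^\perp\cap V_\beta$ have excess one. By parts 1 and 2, so does their intersection. By minimality, the intersection equals $W_\beta$.

\emph{Part 4.} Let $\beta$ be a block that is not initial, and suppose that $N_\beta$ is spanned by a nonzero $(v,u)$. The polynomial $\sum_s\alpha^su_s$ has constant term $-cv_1\ne0$. By \eqref{eq:tele}, $(v,u)$ lies in $\Lambda_\beta(\alpha)$ for only finitely many $\alpha$. We can therefore choose $\alpha_3$ so that $N_\beta\cap\Lambda(\alpha_3)=0$ for all such blocks.

The three spaces $U\cap\Lambda(\alpha_j)$ then have zero intersection, so their codimensions in $U$ add up to at least $\dim U$. One of them has dimension at most $\frac23\dim U$. Thus $\phi(U)\le\frac13\dim U$. \qed

\subsection*{Proof of Proposition \ref{prop:loss}}

Write $W=W_\cS$. Then $\phi(W)=|\cS|$ and $W\subset W^\perp$. Put $L_1=L\cap W^\perp=(L+W)^\perp$, so that $L_1\cap W=L\cap W$ and $\phi(L_1)=\phi(L+W)$. Parts 1 and 2 of Proposition \ref{prop:phi} give
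\begin{align*}
\phi(L)+|\cS|&\le\phi(L\cap W)+\phi(L_1),\\
\phi(L_1)+|\cS|&\le\phi(L\cap W)+\phi(L_1+W)\le\phi(L\cap W)+n .
\end{align*}
Add the two inequalities and use \eqref{eq:phiL}. \qed

\subsection*{Proof of Proposition \ref{prop:short}}

Write $W=W_\beta$. Its dimension is odd, because $\phi(W)=1$. By parts 3 and 4 of Proposition \ref{prop:phi}, $3\le\dim W\le\ell$. This proves the first assertions. From now on $\ell\in\{3,4\}$, so $\dim W=3$ and $\dim(W\cap\Lambda(\alpha))\ge2$ for all $\alpha\in I$.

Regard the coordinates $v_t$ and $u_t$ as linear functionals on $W$. Write $[\cdot,\cdot,\cdot]$ for the determinant of three functionals in a fixed basis, and put $Q=\sum_{t=1}^\ell u_tv_t$. The inclusion $W\subset W^\perp$ says that the bilinear form $\sum_{t=1}^\ell u_t\otimes v_t$ is symmetric on $W$.

For $2\le t\le\ell$, the functional $v_t-\alpha v_{t-1}$ vanishes at some nonzero point of $W\cap\Lambda(\alpha)$. By \eqref{eq:tele}, the two sums below vanish at the same point. Hence
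\begin{equation}\label{eq:det}
\Big[\ \sum_{s=0}^{t-1}\alpha^su_s,\ \ \sum_{s=t}^{\ell+1}\alpha^{s-t}u_s,\ \ v_t-\alpha v_{t-1}\Big]=0,\qquad2\le t\le\ell .
\end{equation}
These are polynomial equations in $\alpha$ that hold on an interval, so they hold identically.

\medskip\noindent\emph{Part 1: $\ell=3$.} If $v_1,v_2,v_3$ are linearly dependent, some nonzero point of $W$ has $v=0$, and we are done. Otherwise $u_s=\sum_tp_{st}v_t$ for $1\le s\le3$, with $(p_{st})$ symmetric. Evaluate \eqref{eq:det} for $t=3$ by substituting $v_3=\alpha v_2$ in the first two functionals. This gives
\[
(-c+p_{11}\alpha+p_{12}\alpha^2)(p_{23}+p_{33}\alpha-\bar c\alpha^2)
=p_{13}\big(p_{12}\alpha+(p_{13}+p_{22})\alpha^2+p_{23}\alpha^3\big).
\]
The constant term gives $p_{23}=0$, and the linear term then gives $-cp_{33}=p_{13}p_{12}$. If $p_{33}\ne0$, then $p_{12}\neq0$. The left side would have degree at least three and the right side degree at most two. Hence $p_{33}=0$, and the point of $W$ with $v=(0,0,1)'$ has the required properties.

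\medskip\noindent\emph{Part 2: $\ell=4$ and $c\bar c>0$.} Suppose, for a contradiction, that $Q$ is PD on $W$. Then $v_1,\dots,v_4$ span the dual space of $W$. By \eqref{eq:pair}, $W$ contains a nonzero element of $N_\beta$, so $v_1$ and $v_4$ are nonzero functionals. The system \eqref{eq:det} is invariant under the \emph{reflection} that replaces each index $t$ by $5-t$ and $\alpha$ by $1/\alpha$, and exchanges $c$ with $\bar c$.

The coefficients of $\alpha^0$ and $\alpha^5$ in \eqref{eq:det} give
\begin{equation}\label{eq:ends}
[v_1,u_t,v_t]=[v_4,u_t,v_t]=0,\qquad1\le t\le4,
\end{equation}
where the two cases with a repeated functional are trivial. The coefficient of $\alpha^4$ gives
\begin{equation}\label{eq:four}
[u_{t-1},u_5,v_t]-[u_{t-2},u_5,v_{t-1}]-[u_{t-1},u_4,v_{t-1}]=0,\qquad2\le t\le4 .
\end{equation}

\medskip\noindent\textbf{Case 1: $v_1$ and $v_4$ are linearly independent.}
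By \eqref{eq:ends} with $t=4$, the functional $u_4$ is a combination of $v_1$ and $v_4$. By \eqref{eq:ends} again, the last determinant in \eqref{eq:four} is zero. Since $u_5=-\bar cv_4$, the number $[u_{t-1},v_4,v_t]$ is the same for $t=1,\dots,4$. It is zero for $t=4$, so
\[
[u_1,v_4,v_2]=[u_2,v_4,v_3]=0 .
\]
By the reflection symmetry, we may assume that $v_1,v_2,v_4$ form a basis. Then $[u_1,v_4,v_2]=0$ and $[u_1,v_4,v_1]=0$ show that $u_1$ is a multiple of $v_4$. The dependent functionals $u_2,v_3,v_4$ vanish together at a nonzero point of $W$. There $u_1$ vanishes as well, so $Q=0$. This is a contradiction.

\medskip\noindent\textbf{Case 2: $v_4$ is a nonzero multiple of $v_1$.}
For real $k\ne0$, replace $(v_t,u_t,\alpha)$ by $(k^tv_t,k^{-t}u_t,k\alpha)$. This preserves \eqref{eq:det} and the bilinear form, and it multiplies $c\bar c$ by $k^{-10}>0$. It multiplies the ratio $v_4/v_1$ by $k^3$, so we may assume that $v_4=v_1$. Then $v_1,v_2,v_3$ form a basis, and by \eqref{eq:ends} we can write
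\begin{align*}
u_1&=a_1v_1+x_2v_2+x_3v_3,&u_2&=a_2v_1+b_2v_2,\\
u_4&=a_4v_1+z_2v_2+z_3v_3,&u_3&=a_3v_1+b_3v_3 .
\end{align*}
Symmetry of the bilinear form gives $a_2=x_2+z_2$ and $a_3=x_3+z_3$. Thus
\[
Q=(a_1+a_4)v_1^2+2a_2v_1v_2+2a_3v_1v_3+b_2v_2^2+b_3v_3^2,
\]
and positive definiteness means that
\begin{equation}\label{eq:pd}
b_2>0,\qquad b_3>0,\qquad a_1+a_4>\frac{a_2^2}{b_2}+\frac{a_3^2}{b_3}.
\end{equation}
Evaluate \eqref{eq:det} for $t=2$ by substituting $v_2=\alpha v_1$, and divide by $\alpha$. This gives
\[
(-c+a_1\alpha+x_2\alpha^2)(b_3+z_3\alpha)=x_3\big(a_2+(a_3+b_2)\alpha+a_4\alpha^2+(z_2-\bar c)\alpha^3\big).
\]
Comparing coefficients yields the left column below, and the reflection yields the right column:
\begin{align}
-cb_3&=x_3a_2,&-\bar cb_2&=z_2a_3,\label{eq:e1}\\
a_1b_3-cz_3&=x_3(a_3+b_2),&a_4b_2-\bar cx_2&=z_2(a_2+b_3),\label{eq:e2}\\
x_2b_3+a_1z_3&=x_3a_4,&z_3b_2+a_4x_2&=z_2a_1,\label{eq:e3}\\
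x_2z_3&=x_3(z_2-\bar c),&x_2z_3&=z_2(x_3-c).\label{eq:e4}
\end{align}
By \eqref{eq:e1}, $x_3$ and $z_2$ are nonzero. Put $\sigma=x_2/z_2$, $\tau=z_3/x_3$ and $\kappa=1-\sigma\tau$. Then \eqref{eq:e4} reads $\bar c=\kappa z_2$ and $c=\kappa x_3$. Since $c\bar c>0$, we have $\kappa\ne0$ and $x_3z_2>0$. Now \eqref{eq:e1} becomes
\begin{equation}\label{eq:a}
a_2=(1+\sigma)z_2=-\kappa b_3,\qquad a_3=(1+\tau)x_3=-\kappa b_2 .
\end{equation}
Multiplying these two equations shows that $(1+\sigma)(1+\tau)>0$.

Suppose first that $\kappa>0$. Then $\sigma\tau<1$, so $\sigma$ and $\tau$ cannot both be below $-1$. Hence both exceed $-1$. From \eqref{eq:e2} and \eqref{eq:a},
\begin{align*}
a_1b_3-a_3^2&=-x_3^2\Big(\tau^2(1+\sigma)+\frac{1+\tau}\kappa\Big)<0,\\
a_4b_2-a_2^2&=-z_2^2\Big(\sigma^2(1+\tau)+\frac{1+\sigma}\kappa\Big)<0 .
\end{align*}
This contradicts \eqref{eq:pd}.

Suppose next that $\kappa<0$. Then $\sigma\tau>1$, so $\sigma$ and $\tau$ are either both positive or both below $-1$. Equations \eqref{eq:e3} read
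\[
a_4-\tau a_1=\sigma b_3\,\frac{z_2}{x_3},\qquad a_1-\sigma a_4=\tau b_2\,\frac{x_3}{z_2}.
\]
Multiply them by $1+\sigma$ and $1+\tau$, respectively, and add. The result is
\[
\kappa(a_1+a_4)=\sigma(1+\sigma)b_3\,\frac{z_2}{x_3}+\tau(1+\tau)b_2\,\frac{x_3}{z_2}>0 .
\]
Hence $a_1+a_4<0$, which again contradicts \eqref{eq:pd}.

\medskip
Both cases are impossible, so $Q$ is not PD on $W$. This proves part 2. \qed

\end{document}
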